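\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\setcitestyle{aysep={}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rid}{\widehat\beta_{\tau}}
\newcommand{\est}{\widehat\beta_{\text{c-ridge}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rem}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Tuning-free ridge estimators that match the oracle in high-dimensional generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
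\maketitle

\begin{abstract}
The t-ridge of Huang, Xie, and Lederer removes the tuning parameter from ridge estimation, but its prediction bound has a slow rate and contains an uncontrolled data-dependent factor.
We introduce a tuning-free estimator whose Kullback--Leibler loss matches that of the best ridge estimator in hindsight, up to a factor $1+o(1)$ and a polylogarithmic remainder.
The guarantee covers Gaussian, Poisson, and Bernoulli data, every fixed design, arbitrarily misspecified means, and all tuning parameters above an explicit threshold.
In well-specified models, it extends to the entire ridge path at an explicit additive cost.
For Gaussian and Bernoulli data, the threshold and the cost are unavoidable up to logarithmic factors.
\end{abstract}

\section{Introduction}

Ridge estimators \citep{HK} combine a data-fitting function with a penalty on the squared Euclidean norm of the parameters.
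Their accuracy depends on the weight of that penalty, and the best weight depends on the unknown signal and noise.
For generalized linear models, \citet{HXL} proposed the t-ridge, which has no such weight.
Their main result, Theorem~3.2, is the bound
\begin{equation}\label{eq:source}
\|X(\widehat\beta_{\text{t-ridge}}-\beta^*)\|_2^2\le 2C^2\max\{\lambda^*,\widehat\lambda\}\|\beta^*\|_2 .
\end{equation}
Here, $C$ is a margin constant, and $\lambda^*$ and $\widehat\lambda$ are the norms of the score at the target and at the estimator.
No upper bound on $\widehat\lambda$ is available in general.
Even when $\widehat\lambda\le\lambda^*$, the right-hand side is typically of order $\sqrt n$ in problems where a well-tuned ridge estimator does much better.

For least squares, the ridge estimator is linear in the outcomes, and much more is known.
Data-driven choices compete with the best tuning parameter when the variance is known \citep{Li,Kneip,BY}, and there are versions for unknown variances \citep{Andrews,AB,BGH}.
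Beyond least squares, there are risk bounds for prescribed tuning parameters \citep{MF,Spok,Paik}, asymptotic efficiency results for penalized variable selection \citep{FHS}, and guarantees for estimating out-of-sample errors under random designs \citep{RM,Bellec,PL}.
The closest fixed-design result that we know of is Theorem~3 of \citet{Bach}.
It estimates the loss of well-specified logistic ridge regression at one fixed tuning parameter~$\tau$.
In our normalization, its conditions require $\tau$ to exceed $R^2$ times the effective dimension, where $R$ is the largest norm of a covariate vector.

In this paper, we replace the effective dimension by $\log n$, treat all tuning parameters above that level simultaneously, and allow for misspecified means and Poisson data.
We build on two earlier ideas.
The first is the correction of the training error by a covariance penalty \citep{Mallows,Efron}.
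The second is the control of third derivatives by second derivatives \citep{Bach}.
Our main tool is a linearization of the ridge estimator whose remainder is bounded in $\ell_1$ by the loss itself.
This linearization does not require the estimator to be close to the target.

Our contributions are the following:
\begin{itemize}
\item We construct a tuning-free estimator, the c-ridge, whose objective function tracks the loss uniformly along the ridge path (Theorem~\ref{thm:track}).
\item We prove an oracle inequality with leading constant $1+o(1)$ that needs neither a margin condition nor a condition on the design (Theorem~\ref{thm:oracle}). It yields fast rates and a version of~\eqref{eq:source} without $\widehat\lambda$ (Corollary~\ref{cor:bound}).
\item We show that the restrictions in these results cannot be removed by any estimator (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Methodology}

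Let $D:\R^p\to\R$ be a convex and differentiable data-fitting function with score $s:=-\nabla D$.
The ridge path consists of
\[
\rid:=\argmin_{\beta\in\R^p}\Big\{D(\beta)+\frac\tau2\|\beta\|_2^2\Big\},\qquad \tau\in(0,\infty),
\]
together with $\widehat\beta_\infty:=0$.
The t-ridge is defined as a minimizer of
\[
f(\beta):=\frac{D(\beta)}{\|s(\beta)\|_2}+\|\beta\|_2 .
\]
The next lemma explains why we change this objective function rather than refine its analysis.
Appendix~\ref{app} contains all proofs.

\begin{lemma}[Degeneracy of the t-ridge objective]\label{lem:tridge}
Assume that $s(0)\ne0$.
If $D$ attains a negative minimum, then $\inf f=-\infty$.
If $D\ge0$, then $f(\rid)\ge f(0)$ for all $\tau>0$.
\end{lemma}

\noindent
For the likelihoods in~\eqref{eq:D} below, the first case includes Gaussian data and the second includes Bernoulli data.
The algorithm of \citet{HXL} returns a nontrivial estimate because it searches only a window of tuning parameters.

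We keep the strategy of minimizing one explicit function along the ridge path, but we choose a function that estimates the loss:
\begin{equation}\label{eq:cridge}
\est:=\widehat\beta_{\widehat\tau},\qquad
\widehat\tau\in\argmin_{\tau\in[\tau_0,\infty]}T(\tau),\qquad
T(\tau):=D(\rid)+P(\tau).
\end{equation}
The term $P(\tau)$ estimates the covariance between the outcomes and the fitted linear predictors, which gives the \emph{c-ridge} its name.
Both $P$ and the threshold $\tau_0$ are specified in the next section.

\section{Applications in generalized linear models}

We first make~\eqref{eq:cridge} concrete and then state its guarantees.

\subsection{C-ridge estimator for generalized linear models}

Let $X=(x_1,\dots,x_n)\tp\in\R^{n\times p}$ be a deterministic design with $R:=\max_i\|x_i\|_2>0$.
The outcomes $y_1,\dots,y_n$ are independent, and $y_i$ has density
\[
\exp\Big\{\frac{y\theta_i^*-b(\theta_i^*)}{\phi}+c(y,\phi)\Big\}.
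\]
The vector $\theta^*\in\R^n$ is arbitrary.
We call the model \emph{well specified} if $\theta^*=X\beta^*$ for some $\beta^*\in\R^p$.
The noise is $\eps_i:=y_i-b'(\theta^*_i)$, and the data-fitting function is
\begin{equation}\label{eq:D}
D(\beta):=\sum_{i=1}^n\big\{b(x_i\tp\beta)-y_ix_i\tp\beta\big\}.
\end{equation}

\begin{condition}[Distribution of the outcomes]\label{cond}
The family is Gaussian with unknown variance $\phi$, or Poisson, or \emph{bounded}, that is, a nondegenerate family on $[0,1]$ with $\phi=1$.
\end{condition}

\noindent
We assume Condition~\ref{cond} throughout.
The bounded case includes the Bernoulli family, so that all three examples of \citet{HXL} are covered.

For the fit $\rid$, put $\widehat\mu_i:=b'(x_i\tp\rid)$, $\widehat w_i:=b''(x_i\tp\rid)$, and $\widehat W:=\diag(\widehat w_i)$.
We define
\[
P(\tau):=\sum_{i=1}^n\widehat v_i\widehat\ell_i,\qquad
\widehat\ell_i:=x_i\tp(X\tp\widehat WX+\tau I)^{-1}x_i,
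\]
with the variance estimates $\widehat v_i$ of Table~\ref{tab} and $P(\infty):=0$.
The function $T$ is continuous on $[\tau_0,\infty]$, so that a minimizer exists.
The default threshold is
\begin{equation}\label{eq:default}
\tau_0:=R^2\log^2(en).
\end{equation}
With this choice, the c-ridge is a function of $(y,X)$ alone.

\begin{table}[ht]
\centering
\caption{the families and their variance estimates}\label{tab}
\begin{tabular}{lccc}
\toprule
family & $b(\theta)$ & $\phi$ & $\widehat v_i$\\
\midrule
Gaussian & $\theta^2/2$ & unknown & $(y_i-\widehat\mu_i)^2(1+2\widehat w_i\widehat\ell_i)$\\
Poisson & $e^\theta$ & $1$ & $y_i$\\
bounded & e.g., $\log(1+e^\theta)$ & $1$ & $(y_i-\widehat\mu_i)^2(1+2\widehat w_i\widehat\ell_i)$\\
\bottomrule
\end{tabular}
\end{table}

The ingredients of $P$ are classical.
The Poisson version linearizes the unbiased estimate that follows from Hudson's identity \citep{Hudson,Del}.
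The other version resembles approximate leave-one-out criteria \citep{Stone,XW,RM}, and its factor $1+2\widehat w_i\widehat\ell_i$ is a first-order form of the jackknife correction of \citet{MW}.
Our contribution lies in the guarantees.

\subsection{Theoretical insights}

We measure accuracy by $\phi$ times the Kullback--Leibler divergence,
\[
L(\beta):=\sum_{i=1}^n\big\{b(x_i\tp\beta)-b(\theta_i^*)-b'(\theta_i^*)(x_i\tp\beta-\theta_i^*)\big\}.
\]
The results hold for every deterministic threshold $\tau_0>0$.
For $\alpha\in(0,1)$, write
\[
t:=\log(en/\alpha),\qquad \delta:=\sqrt{R^2t/\tau_0}.
\]
The default~\eqref{eq:default} and $\alpha=1/n$ give $\delta\asymp(\log n)^{-1/2}$.
The letter $K$ denotes universal constants; in particular, $K$ does not depend on $n$, $p$, $X$, $\theta^*$, or the family.

\begin{thm}[Uniform estimation of the loss]\label{thm:track}
Let $\delta\le1$.
There is a random variable $T_0$, not depending on $\tau$, such that with probability at least $1-\alpha$, for all $\tau\in[\tau_0,\infty]$,
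\[
\big|T(\tau)-T_0-L(\rid)\big|\le K\Big\{\delta L(\rid)+\sqrt{\phi tL(\rid)}+\phi t\Big\}.
\]
\end{thm}

\noindent
The error is small relative to the loss itself, even though $P(\tau)$ can be of much larger order than the loss.
This leads to our main result.

\begin{thm}[Oracle inequality for the c-ridge]\label{thm:oracle}
There is a universal $\delta_0>0$ such that, if $\delta\le\delta_0$, the following statements hold with probability at least $1-\alpha$.
\begin{enumerate}
\item Whether or not the model is well specified,
\[
\sqrt{L(\est)}\le(1+K\delta)\min_{\tau\in[\tau_0,\infty]}\sqrt{L(\rid)}+K\sqrt{\phi t}.
\]
\item If the model is well specified,
\[
\sqrt{L(\est)}\le(1+K\delta)\inf_{\tau\in(0,\infty]}\sqrt{L(\rid)}+K\sqrt{\tau_0}\,\|\beta^*\|_2+K\sqrt{\phi t}.
\]
\end{enumerate}
\end{thm}

\noindent
The oracle in this theorem sees both the data and the truth.
The second statement therefore compares the c-ridge at once with cross-validated ridge, with the output of the t-ridge algorithm, and with the edr estimator of \citet{HXL} at the inaccessible tuning parameter~$\lambda^*$, all of which lie on the ridge path.
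With the default threshold, the ratio of the c-ridge's loss to the oracle's loss tends to one whenever the latter grows faster than $(\phi+R^2\|\beta^*\|_2^2)\log^2n$.

To obtain explicit rates, let
\[
w_i:=b''(\theta_i^*),\quad W:=\diag(w_i),\quad H:=X\tp WX,\quad d(\tau):=\tr\{H^2(H+\tau I)^{-2}\}.
\]

\begin{cor}[Prediction error bounds for the c-ridge]\label{cor:bound}
Let the model be well specified, $\delta\le\delta_0$, and $\lambda^*:=\|X\tp\eps\|_2$.
With probability at least $1-\alpha$,
\begin{align}
L(\est)&\le(1+K\delta)\max\{\lambda^*,\tau_0\|\beta^*\|_2\}\|\beta^*\|_2+K\phi t/\delta,\label{eq:slow}\\
L(\est)&\le K\inf_{\tau\ge\tau_0}\big\{\tau\|\beta^*\|_2^2+\phi\,d(\tau)\big\}+K\phi t.\label{eq:fast}
\end{align}
\end{cor}

\noindent
The margin condition of \citet{HXL} at a vector $\beta$ says that the $i$th summand of $L(\beta)$ is at least $\{x_i\tp(\beta-\beta^*)\}^2/C^2$.
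If it holds at the c-ridge, then~\eqref{eq:slow} with the default threshold gives, with probability at least $1-1/n$,
\[
\|X(\est-\beta^*)\|_2^2\le(1+o(1))\,C^2\max\{\lambda^*,\tau_0\|\beta^*\|_2\}\|\beta^*\|_2+KC^2\phi\log^{3/2}n .
\]
Thus, at the cost of a polylogarithmic remainder, the factor $2$ in~\eqref{eq:source} becomes $1+o(1)$, and $\widehat\lambda$ becomes the deterministic quantity $\tau_0\|\beta^*\|_2$.
Our last result shows that some such quantity has to appear.

\begin{thm}[Limits of tuning-free estimation]\label{thm:lower}
Let $X=I_n$, so that $R=1$, and consider the Bernoulli family or the Gaussian family with unknown variance.
Let $\widetilde\beta$ be any sequence of estimators such that $L(\widetilde\beta)/n\to0$ in probability when $\beta^*=0$ and $\phi=1$.
For all fixed $Q,\tau\in(0,\infty)$, there are $\gamma>0$ and well-specified models with $\phi\le1$ and $\|\beta^*\|_2^2\asymp n$ in which, with probability tending to one,
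\[
L(\widetilde\beta)\ge Q\lambda^*\|\beta^*\|_2+\gamma R^2\|\beta^*\|_2^2
\qquad\text{and}\qquad
L(\widetilde\beta)\ge(1+\gamma)L(\rid)+\gamma n .
\]
\end{thm}

\noindent
Any estimator with a guarantee like the ones above satisfies the hypothesis, because the oracle has no loss at $\beta^*=0$.
The first inequality shows that an additive term of order $R^2\|\beta^*\|_2^2$ is needed in~\eqref{eq:slow}.
It is then also needed in Theorem~\ref{thm:oracle}, since $\inf_\tau L(\rid)\le\lambda^*\|\beta^*\|_2$ by~\eqref{eq:basic} below.
The second inequality shows that a leading constant $1+o(1)$ over $[\tau_0,\infty]$ requires $\tau_0/R^2\to\infty$.
By Theorem~\ref{thm:oracle}, $\tau_0/(R^2\log n)\to\infty$ is sufficient.

\section{Algorithm and examples}

\subsection{Algorithm}

The c-ridge needs no data splitting and no refitting:
\begin{enumerate}
\item[\textit{Step 1:}] Compute $\tau_0$ from~\eqref{eq:default} and the ridge path on $[\tau_0,\infty]$.
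\item[\textit{Step 2:}] Evaluate $T$ along the path. The matrix inverted in $\widehat\ell_i$ is the Hessian that Newton's method already uses in Step~1.
\item[\textit{Step 3:}] Return the fit with the smallest value of $T$.
\end{enumerate}
Since Theorem~\ref{thm:track} is uniform in $\tau$, one may restrict the search to a finite, possibly data-dependent grid in $[\tau_0,\infty]$.
The first part of Theorem~\ref{thm:oracle} then holds with the minimum over that grid.

\subsection{Examples}

\subsubsection{Decaying spectra}
Let $R$, $\|\beta^*\|_2$, and $\phi$ be of order one, and let the $j$th eigenvalue of $H$ be of order $nj^{-2a}$ for some $a>1/2$, as is typical for splines and kernel methods.
Then $\E(\lambda^*)^2=\phi\tr H\asymp n$, so that~\eqref{eq:source} is at best of order $\sqrt n$.
In contrast, $d(\tau)=O((n/\tau)^{1/(2a)})$, and~\eqref{eq:fast} is of order $n^{1/(2a+1)}$.
The c-ridge attains this rate without knowing~$a$.

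\subsubsection{Flat spectra}
Let $p\le n$, and let all eigenvalues of $H$ be of order $nR^2/p$.
Shrinkage is nontrivial for $\tau\asymp nR^2/p$, where the effective dimension $\tr\{H(H+\tau I)^{-1}\}$ is of order~$p$.
The conditions of \citet[Theorem~3]{Bach} can hold there only if $p=O(\sqrt n)$.
Theorem~\ref{thm:track} and the first part of Theorem~\ref{thm:oracle} cover this range for all $p=o(n/\log^2n)$.

\section{Discussion}

Oracle inequalities of the kind known for linear smoothers extend to the nonlinear ridge paths of logistic and Poisson regression, for every design and without bounds on the linear predictors.
Several questions remain open.
A factor $\log n$ separates the sufficient threshold from the necessary one, and we have no lower bound for Poisson data.
Families outside Condition~\ref{cond} are not covered.
Finally, we have not tracked the universal constants or run simulations, and the default threshold is guaranteed to satisfy $\delta\le\delta_0$ only once $n$ exceeds a universal constant.

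\appendix
\section{Proofs}\label{app}

The symbols $\lesssim$ and $O(\cdot)$ hide universal constants.
In the Gaussian case, dividing $y$ and $\theta^*$ by $\sqrt\phi$ divides $\rid$ by $\sqrt\phi$ and both $T$ and $L$ by $\phi$.
We therefore assume $\phi=1$, except in the proof of Theorem~\ref{thm:lower}.
We set $\kappa:=R/\sqrt{\tau_0}$, so that $\kappa\le\kappa\sqrt t=\delta\le1$.

\subsection{Proof of Lemma~\ref{lem:tridge}}

\begin{proof}
The score is continuous because $D$ is convex and differentiable.
In the first case, follow the segment from $0$ to a minimizer of $D$ up to the first zero of $s$.
As we approach that zero, $D\to\min D<0$ and $\|s\|_2\to0$, so that $f\to-\infty$.

In the second case, $s(\rid)=\tau\rid\ne0$ and $(s(0)-s(\rid))\tp\rid\ge0$ imply $0<\|s(\rid)\|_2\le\|s(0)\|_2$.
Since $D\ge0$ is convex,
\[
f(\rid)\ge\frac{D(\rid)+\|s(0)\|_2\|\rid\|_2}{\|s(0)\|_2}\ge\frac{D(0)}{\|s(0)\|_2}=f(0).\qedhere
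\]
\end{proof}

\subsection{A global linearization}

Under Condition~\ref{cond}, we have $b''>0$ and $|b'''|\le b''$.
For bounded families, this holds because $b''$ and $b'''$ are the second and third central moments of a variable in $[0,1]$.
For Gaussian and bounded families, we also have $b''\le1$.
The following inequalities are variants of those in \citet{Bach}.

\begin{lemma}\label{lem:scalar}
For $\theta,h\in\R$, let $w=b''(\theta)$, $\widehat w=b''(\theta+h)$, $m=b'(\theta+h)-b'(\theta)$, and $k=b(\theta+h)-b(\theta)-b'(\theta)h$. Then
\begin{enumerate}
\item[(i)] $e^{-|h|}w\le\widehat w\le e^{|h|}w$, $k\le e^{|h|}wh^2/2$, and $k\le mh$;
\item[(ii)] $|m-wh|\le k$;
\item[(iii)] $w|h|\le\sqrt{2wk}+k$;
\item[(iv)] $|\widehat w-w|\le\sqrt{2wk}+2k$ and $(\sqrt{\widehat w}-\sqrt w)^2\le8k$;
\item[(v)] $m^2\le2k$ if $b''\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's formula gives
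\[
k=\int_0^h(h-z)b''(\theta+z)\,dz,\qquad m-wh=\int_0^h(h-z)b'''(\theta+z)\,dz .
\]
Together with $|(\log b'')'|\le1$ and convexity, this yields (i) and (ii), as well as $k\ge w\psi(|h|)$ for $\psi(z):=e^{-z}-1+z$.
Comparing derivatives shows that $(z-\psi(z))^2=(1-e^{-z})^2\le2\psi(z)$ for $z\ge0$, which yields (iii).
Next, $|b'''|\le b''$ implies $|\widehat w-w|\le|m|$, so that the first part of (iv) follows from (ii) and (iii).
For the second part, bound $(\sqrt{\widehat w}-\sqrt w)^2$ by $|\widehat w-w|$ if $w\le2k$ and by $(\widehat w-w)^2/w$ otherwise.
Finally, $2k-m^2$ vanishes at $h=0$, and its derivative $2m(1-\widehat w)$ has the sign of $h$ or is zero. This proves (v).
\end{proof}

Fix $\tau\in(0,\infty)$, which we often omit from the notation.
Write $L=L(\rid)$ and $h=X\rid-\theta^*$, and define $m_i,k_i$ as in Lemma~\ref{lem:scalar} from $(\theta_i^*,h_i)$, so that $L=\sum_ik_i$.
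Put $\rho:=m-Wh$, and let $\langle q,q'\rangle_W:=q\tp Wq'$ have the norm $\|\cdot\|_W$.
Parts (ii) and (iii) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:pair}
\|\rho\|_1\le L,\qquad \sum_iw_i|q_ih_i|\le\|q\|_W\sqrt{2L}+\|q\|_\infty L\quad\text{for all }q\in\R^n.
\end{equation}
Define the deterministic objects
\[
G:=(H+\tau I)^{-1},\quad J:=XGX\tp,\quad \ell_i:=J_{ii},\quad \Lambda:=\diag(\ell_i),\quad c:=(JW-I)\theta^*,
\]
and let $u:=J\eps$ and $U:=\|u\|_W$.
The optimality condition for $\rid$ is
\begin{equation}\label{eq:kkt}
X\tp\eps=X\tp m+\tau\rid .
\end{equation}
Substituting $m=W(X\rid-\theta^*)+\rho$ and multiplying by $XG$ yields the linearization
\begin{equation}\label{eq:lin}
h=c+u-J\rho .
\end{equation}

A subscript $0$ on these objects refers to $\tau=\tau_0$.
With $N:=XX\tp W$, we have $J=(N+\tau I)^{-1}XX\tp$ and $c=-\tau(N+\tau I)^{-1}\theta^*$.
Hence $c_0=(\tau_0/\tau)(N+\tau_0I)^{-1}(N+\tau I)c$, that is,
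\begin{equation}\label{eq:resolvent}
c-c_0=(1-\tau_0/\tau)J_0Wc .
\end{equation}

We work with the following norm and its dual:
\[
\|q\|_\kappa:=\max\{\|q\|_W,\|q\|_\infty/\kappa\},\qquad
\|q\|_*:=\sup_{\|z\|_\kappa\le1}\langle z,q\rangle_W\le\|q\|_W .
\]
For a matrix $M$, write $\overline M:=W^{1/2}MW^{1/2}$.
Let $\mathcal M_\tau:=\{J,\Lambda,JWJ,\Lambda WJ\}$, and note that $d:=d(\tau)=\|\overline J\|_F^2$.

\begin{lemma}\label{lem:matrices}
Let $\tau\ge\tau_0$ and $M\in\mathcal M_\tau$.
Then $\|\overline M\|_\op\le1$, $\|\overline M\|_F^2\le d$, and all rows and columns of $M$ have $\|\cdot\|_\kappa$-norm at most $\kappa$.
Moreover, $\|MWq\|_\kappa\le\|q\|_*$ for all $q\in\R^n$.
\end{lemma}

\begin{proof}
The first three properties hold for $J$ because $H\preceq G^{-1}$, $|J_{ij}|\le\kappa^2$, and $\|Je_i\|_W^2=x_i\tp GHGx_i\le\kappa^2$.
They are inherited by the diagonal part $\Lambda$.

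Now let $M$ have these three properties.
Since $(MWq)_i=\langle M\tp e_i,q\rangle_W$, we have $\|MWq\|_\infty\le\kappa\|q\|_*$.
The same bound for $M\tp$ and $\|\overline M\|_\op\le1$ give $\|M\tp Wz\|_\kappa\le\|z\|_W$.
Hence $\langle z,MWq\rangle_W=\langle M\tp Wz,q\rangle_W\le\|z\|_W\|q\|_*$, which proves the last property.

Finally, if $M$ and $M'$ have the three properties, so does $MWM'$.
Indeed, $\overline{MWM'}=\overline M\,\overline{M'}$ and $\|MWM'e_i\|_\kappa\le\|M'e_i\|_W\le\kappa$, and the rows are handled by transposition.
\end{proof}

\subsection{Concentration along the path}

All stochastic terms that we need are rational functions of $\tau$.
The next lemma uses this to make bounds uniform in $\tau$ at a cost that does not depend on $X$ or $\theta^*$.

\begin{lemma}\label{lem:net}
Let $\|\cdot\|$ be a norm on $\R^\nu$, and let $Z$ be a random linear form with $\Prob(|Z(q)|>\|q\|)\le\pi$ for each $q$.
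Let $q(\tau)\in\R^\nu$ have deterministic polynomial coordinates of degree at most $g\ge1$.
With probability at least $1-8g\nu^3\pi$, we have $|Z(q(\tau))|\le3\|q(\tau)\|$ for all $\tau\in\R$.
\end{lemma}

\begin{proof}
By Auerbach's lemma, there is a basis of unit vectors in whose coordinates $\max_l|q_l|\le\|q\|\le\sum_l|q_l|$.
If $q(\tau)\ne0$, choose $j$ that maximizes $|q_j(\tau)|$, put $z:=q(\tau)/q_j(\tau)\in[-1,1]^\nu$, and let $z'_l:=\lfloor\nu z_l\rfloor/\nu$.
For fixed $j$, the vector $z'$ is determined by the signs of the polynomials $\nu q_l-iq_j$ with $l\le\nu$ and integers $|i|\le\nu$; these include $\nu q_j$.
The nonzero ones have at most $3g\nu^2$ roots in total, so that there are at most $7g\nu^2$ sign patterns.
Thus, $z'$ ranges over a deterministic set of at most $7g\nu^3$ vectors.
With the stated probability, $|Z(\cdot)|\le\|\cdot\|$ holds on this set and on the basis.
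Since $\sum_l|z_l-z_l'|\le1\le\|z\|$, we then have $|Z(z)|\le\|z'\|+1\le\|z\|+2\le3\|z\|$.
\end{proof}

Put $v_i:=y_i$ for Poisson data and $v_i:=\eps_i^2$ otherwise, so that $v_i\ge0$ and $\E v_i=w_i$.

\begin{lemma}\label{lem:event}
With probability at least $1-\alpha$, for all $\tau\in[\tau_0,\infty)$ and $M\in\mathcal M_\tau$,
\begin{align}
\|M\tp\eps\|_\infty&\lesssim\delta,\label{E1}\\
|\eps\tp MWc|+|\eps\tp J_0Wc|&\lesssim\sqrt t\,\|c\|_*,\label{E2}\\
\Big|\eps\tp M\eps-\sum_iv_iM_{ii}\Big|&\lesssim\sqrt{td}+t,\label{E3}\\
\Big|\sum_iv_i(JWJ)_{ii}-d\Big|&\lesssim\sqrt{td}+t,\label{E4}
\end{align}
and, for Poisson and bounded families,
\begin{equation}\label{E5}
\sum_iv_ix_ix_i\tp\preceq e^2(H+\tau_0I).
\end{equation}
\end{lemma}

\begin{proof}
We first state bounds for a fixed vector $q$, a fixed matrix $M$, and $r\ge1$.

\emph{Linear forms.}
Both $\xi=\eps$ and $\xi=v-w$ satisfy $\log\E e^{z\xi_i}\le2w_iz^2$ for $|z|\le1/4$.
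For $\eps$, and hence for $v-w$ in the Poisson case, this follows from Lemma~\ref{lem:scalar}(i).
For $v-w$, the left-hand side is at most $w_i(e^z-1-z)$ in the bounded case and equals $-z-\frac12\log(1-2z)$ in the Gaussian case.
By Chernoff's bound, with probability at least $1-2e^{-r}$,
\begin{equation}\label{eq:bern}
|q\tp\xi|\lesssim\sqrt r\,\|q\|_W+r\|q\|_\infty .
\end{equation}

\emph{Quadratic forms.}
Theorem~3.3 of \citet{GLZ} and the decoupling inequality of \citet{dPMS} give the following.
If $\xi_i$ are independent and centered, with $|\xi_i|\le1$ and variances at most $w_i$, then with probability at least $1-Ke^{-r}$, the sum $|\sum_{i\ne j}M_{ij}\xi_i\xi_j|$ is at most a universal multiple of
\begin{equation}\label{eq:glz}
\sqrt r\,\|\overline M\|_F+r\|\overline M\|_\op+r^{3/2}\max_i\big(\|Me_i\|_W+\|M\tp e_i\|_W\big)+r^2\max_{i,j}|M_{ij}| .
\end{equation}
Here we use that symmetrizing $M$ and deleting its diagonal at most doubles~\eqref{eq:glz}.
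This bounds $|\eps\tp M\eps-\sum_iv_iM_{ii}|$ in the bounded case.
In the Gaussian case, the first two terms of~\eqref{eq:glz} suffice by the Hanson--Wright inequality \citep{RV}.
In the Poisson case, take independent Bernoulli variables $\zeta_{il}$, $l\le\nu$, with means $w_i/\nu$.
Apply the bound to the $n\nu$ variables $\zeta_{il}-w_i/\nu$, the weights $w_i/\nu$, and the matrix with entry $M_{ij}$ at position $((i,l),(j,l'))$.
The value of~\eqref{eq:glz} is unchanged, and as $\nu\to\infty$, the off-diagonal sum converges in law to $\eps\tp M\eps-\sum_iy_iM_{ii}$.
The bound passes to the limit.

\emph{Uniformity in $\tau$.}
We use~\eqref{eq:bern} with $\xi=\eps$ for the vectors $Me_i$, $MWc$, and $J_0Wc$, and with $\xi=v-w$ for the diagonal of $JWJ$.
We use~\eqref{eq:glz} for $M\in\mathcal M_\tau$.
After multiplication by $\det(N+\tau I)^3\neq0$, all these vectors and matrices are polynomial in $\tau$ of degree at most $3n$.
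Both bounds are norms, so that Lemma~\ref{lem:net} makes them uniform in $\tau$ outside an event of probability $O(n^7e^{-r})$.
This is at most $\alpha/2$ if $r$ is a large universal multiple of $t$.

Because $\kappa\sqrt t\le1$, the right-hand side of~\eqref{eq:bern} is then $O(\sqrt t\,\|q\|_\kappa)$, and Lemma~\ref{lem:matrices} gives \eqref{E1} and~\eqref{E2}.
By the same lemma, \eqref{eq:glz} is $O(\sqrt{td}+t+\kappa t^{3/2}+\kappa^2t^2)$, which gives~\eqref{E3}.
The diagonal $q$ of $JWJ$ satisfies $0\le q_i\le1$ and $\|q\|_W^2\le\sum_iw_iq_i=d$, which gives~\eqref{E4}.

\emph{The matrix bound.}
The matrix Chernoff inequality \citep[Theorem~1.1]{Tropp} implies the following.
If $Y_i\succeq0$ are independent matrices of dimension at most $n$ with $\|Y_i\|_\op\le\kappa^2$ and $\|\sum_i\E Y_i\|_\op\le1$, then $\Prob(\|\sum_iY_i\|_\op>e^2)\le ne^{-e^2/\kappa^2}$.
In the bounded case, apply this to $Y_i=v_iG_0^{1/2}x_ix_i\tp G_0^{1/2}$ on the row space of $X$.
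In the Poisson case, use $\zeta_{il}$ in place of $v_i$ and pass to the limit.
Since $\kappa^{-2}\ge t$, inequality~\eqref{E5} fails with probability at most $ne^{-t}\le\alpha/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:track}}

\begin{proof}
We work on the event of Lemma~\ref{lem:event} and fix $\tau\in[\tau_0,\infty)$; the case $\tau=\infty$ follows by continuity.
Put $\rem:=\delta L+\sqrt{tL}+t$ and note that $\kappa(L+t)\le\rem$.

\emph{Step 1: the loss controls the linearized problem.}
By~\eqref{eq:pair}, $\|h\|_*\le\sqrt{2L}+\kappa L$.
By Lemma~\ref{lem:matrices}, $\|J\rho\|_W\le\kappa\|\rho\|_1\le\kappa L$.
Hence~\eqref{eq:lin} gives
\begin{equation}\label{eq:cstar}
\|c\|_*\le\sqrt{2L}+2\kappa L+U .
\end{equation}
Taking the inner product of~\eqref{eq:lin} with $u$ and using \eqref{eq:pair}, \eqref{E1}, \eqref{E2}, and \eqref{eq:cstar}, we find
\[
U^2=\langle u,h\rangle_W-\eps\tp JWc+\eps\tp JWJ\rho\lesssim U\sqrt L+\delta L+\sqrt t\,(\sqrt L+\kappa L+U).
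\]
Thus $U^2\lesssim L+t$.
Moreover, \eqref{E3} and~\eqref{E4} give
\begin{equation}\label{eq:Ud}
|U^2-d|\lesssim\sqrt{td}+t,
\end{equation}
so that $d\lesssim L+t$.
Consequently, the right-hand sides of \eqref{E2} and~\eqref{E3} are $O(\rem)$.
Since $(JWJ)_{ii}=\sum_jw_jJ_{ij}^2$, we also have
\begin{equation}\label{eq:diag}
\sum_iv_iw_i\ell_i^2\le\sum_iv_i(JWJ)_{ii}\lesssim L+t .
\end{equation}

\emph{Step 2: the training error.}
With $D^*:=\sum_i\{b(\theta_i^*)-y_i\theta_i^*\}$, we have $D(\rid)=D^*+L-\eps\tp h$.
By \eqref{eq:lin} and~\eqref{eq:resolvent},
\[
\eps\tp h=\eps\tp c_0+(1-\tau_0/\tau)\eps\tp J_0Wc+\eps\tp J\eps-u\tp\rho .
\]
We apply \eqref{E2}, \eqref{E3}, and \eqref{E1} to the last three terms.
With $T_0:=D^*-\eps\tp c_0$, this yields
\[
D(\rid)=T_0+L-\sum_iv_i\ell_i+O(\rem).
\]
It remains to prove that $P(\tau)=\sum_iv_i\ell_i+O(\rem)$.

\emph{Step 3: the leverages.}
We claim that
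\begin{equation}\label{eq:lev}
\sum_iv_i|\widehat\ell_i-\ell_i|\lesssim\kappa(L+t).
\end{equation}
In the Gaussian case, the left-hand side is zero.
Otherwise, it suffices to bound $|\sum_{i\in\mathcal I}v_i(\widehat\ell_i-\ell_i)|$ for every index set $\mathcal I$.
Define
\begin{gather*}
S:=\sum_{i\in\mathcal I}v_iG^{1/2}x_ix_i\tp G^{1/2},\qquad
\widehat G:=(X\tp\widehat WX+\tau I)^{-1},\qquad E:=X\tp(\widehat W-W)X,\\
A:=W^{1/2}XG^{1/2},\qquad \widehat A:=\widehat W^{1/2}X\widehat G^{1/2},\\
F:=(\widehat W^{1/2}-W^{1/2})XG^{1/2},\qquad \widehat F:=(\widehat W^{1/2}-W^{1/2})X\widehat G^{1/2}.
\end{gather*}
Then $0\preceq S\preceq e^2I$ by~\eqref{E5}, and $A$ and $\widehat A$ have operator norm at most one.
By Lemma~\ref{lem:scalar}(iv), $F$ and $\widehat F$ have Frobenius norm at most $\kappa\sqrt{8L}$.
Direct multiplication shows that
\[
G^{1/2}EG^{1/2}=A\tp F+F\tp A+F\tp F,\qquad
\widehat G^{1/2}EG^{1/2}=\widehat A\tp F+\widehat F\tp A .
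\]
The resolvent identity $\widehat G-G=-GEG+GE\widehat GEG$ therefore yields
\begin{align*}
\Big|\sum_{i\in\mathcal I}v_i(\widehat\ell_i-\ell_i)\Big|
&\le\big|\tr(SG^{1/2}EG^{1/2})\big|+\|S\|_\op\|\widehat G^{1/2}EG^{1/2}\|_F^2\\
&\lesssim\kappa\sqrt L\,\|AS\|_F+\kappa^2L .
\end{align*}
Finally, $\|AS\|_F^2\le e^2\tr(ASA\tp)=e^2\sum_{i\in\mathcal I}v_i(JWJ)_{ii}\lesssim L+t$ by~\eqref{eq:diag}.
This proves~\eqref{eq:lev}.
It also completes the proof for Poisson data, where $\widehat v_i=v_i$.

\emph{Step 4: the squared residuals.}
For Gaussian and bounded families, $w_i,\widehat w_i\le1$, and $\|m\|_2^2\le2L$ by Lemma~\ref{lem:scalar}(v).
Put $g_i:=\ell_i+2w_i\ell_i^2$ and $\widehat g_i:=\widehat\ell_i+2\widehat w_i\widehat\ell_i^{\,2}$, which both lie in $[0,3\kappa^2]$.
Then $P(\tau)=\sum_i(\eps_i-m_i)^2\widehat g_i$.

In the Gaussian case, $\widehat g_i=g_i$.
In the bounded case, $|\widehat g_i-g_i|\le5|\widehat\ell_i-\ell_i|+2\ell_i^2|\widehat w_i-w_i|$, and $v_i\le1$ and Lemma~\ref{lem:scalar}(iv) give
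\[
\sum_iv_i\ell_i^2|\widehat w_i-w_i|\le\kappa^2\Big(2L\sum_iv_iw_i\ell_i^2\Big)^{1/2}+2\kappa^4L .
\]
In both cases, \eqref{eq:diag} and~\eqref{eq:lev} show that $\sum_iv_i|\widehat g_i-g_i|\lesssim\kappa(L+t)$.
Since $(\eps_i-m_i)^2\le2v_i+2m_i^2$, replacing $\widehat g_i$ by $g_i$ changes $P(\tau)$ by $O(\rem)$.
Expanding the square, we obtain
\[
P(\tau)=\sum_iv_i\ell_i+2\sum_iv_iw_i\ell_i^2-2\eps\tp\Lambda m-4\sum_i\eps_im_iw_i\ell_i^2+\sum_im_i^2g_i+O(\rem).
\]
The last two sums are $O(\kappa^2(L+t))$ by the Cauchy--Schwarz inequality and~\eqref{eq:diag}.
For the remaining cross term, $m=Wh+\rho$ and~\eqref{eq:lin} give
\[
\eps\tp\Lambda m=\eps\tp\Lambda Wc+\eps\tp\Lambda WJ\eps-\eps\tp\Lambda WJ\rho+\eps\tp\Lambda\rho=\sum_iv_iw_i\ell_i^2+O(\rem),
\]
where we used \eqref{E1}--\eqref{E3} and $\|\rho\|_1\le L$.
The two occurrences of $\sum_iv_iw_i\ell_i^2$ cancel, so that $P(\tau)=\sum_iv_i\ell_i+O(\rem)$.
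\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
We stay on the event of Lemma~\ref{lem:event}.
Let $K$ be the constant of Theorem~\ref{thm:track}, assume that $K\delta\le1/2$, and write $\widehat L:=L(\est)$.
For every $\tau\ge\tau_0$, the inequality $T(\widehat\tau)\le T(\tau)$ implies
\[
(1-K\delta)\widehat L-K\sqrt{t\widehat L}\le(1+K\delta)L+K\sqrt{tL}+2Kt .
\]
Dividing by $1-K\delta$ and completing the squares gives
\[
\big(\sqrt{\widehat L}-K\sqrt t\big)^2\le\big((1+2K\delta)\sqrt L+K\sqrt t\big)^2+4Kt ,
\]
which proves the first statement.

Now let $\theta^*=X\beta^*$.
With a new constant $K$, we show that
\begin{align}
\sqrt{2L(\rid)}&\le(1+K\delta)U+K\sqrt\tau\,\|\beta^*\|_2&&\text{for }\tau\in[\tau_0,\infty),\label{eq:up}\\
U_0&\le(1+K\delta)\sqrt{2L(\rid)}+\sqrt{\tau_0}\,\|\beta^*\|_2&&\text{for }\tau\in(0,\tau_0).\label{eq:down}
\end{align}
The second statement then follows by chaining the first statement, \eqref{eq:up} at $\tau_0$, and~\eqref{eq:down}.

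\emph{Proof of~\eqref{eq:up}.}
Let $a:=GX\tp\eps$ and $\Delta:=\rid-\beta^*-a$.
Then $X\Delta=h-u$ and $X\tp\eps=X\tp Wu+\tau a$, so that~\eqref{eq:kkt} gives
\[
(m-Wu)\tp(h-u)=-\tau(\Delta+\beta^*)\tp\Delta\le\tau\|\beta^*\|_2^2/4 .
\]
Let $k_i'$ be the quantity $k$ of Lemma~\ref{lem:scalar} for the base point $\theta_i^*+u_i$ and the step $h_i-u_i$.
Put $L':=\sum_ik_i'$ and $m_i':=b'(\theta_i^*+u_i)-b'(\theta_i^*)$.
Since $\|u\|_\infty\lesssim\delta\le1$, Lemma~\ref{lem:scalar} shows that $b''(\theta_i^*+u_i)\asymp w_i$, $|m_i'|\lesssim w_i|u_i|$, and $|m_i'-w_iu_i|\lesssim w_iu_i^2$.
Applying~\eqref{eq:pair} at the new base point, we get
\[
\sum_iw_i|u_i||h_i-u_i|\lesssim U\sqrt{L'}+\delta L' .
\]
By Lemma~\ref{lem:scalar}(i) and the last two displays,
\[
L'\le(m-m')\tp(h-u)\le\tau\|\beta^*\|_2^2/4+K\delta\big(U\sqrt{L'}+\delta L'\big).
\]
If $\delta_0$ is small enough, this gives $\sqrt{L'}\lesssim\delta U+\sqrt\tau\,\|\beta^*\|_2$.
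Furthermore,
\[
L=L(\beta^*+a)+(m')\tp(h-u)+L'\le\tfrac12(1+K\delta)U^2+KU\sqrt{L'}+KL',
\]
where Lemma~\ref{lem:scalar}(i) bounds $L(\beta^*+a)$.
Taking square roots proves~\eqref{eq:up}.

\emph{Proof of~\eqref{eq:down}.}
Here $L$, $h$, and $\rho$ refer to $\tau<\tau_0$; note that \eqref{eq:pair} and~\eqref{eq:kkt} hold for every $\tau>0$.
Let $a_0:=G_0X\tp\eps$ and $z:=G_0Ha_0$.
Using $\tau_0G_0=I-G_0H$, we find
\[
z\tp X\tp\eps=U_0^2,\qquad Xz=J_0Wu_0,\qquad
\tau_0z\tp(\rid-\beta^*)=\langle u_0-Xz,h\rangle_W,\qquad \tau_0\|z\|_2^2\le U_0^2 .
\]
Multiplying~\eqref{eq:kkt} by $z\tp$ therefore gives
\[
U_0^2=\langle q,h\rangle_W+(Xz)\tp\rho+\tau z\tp\beta^*,\qquad
q:=\frac\tau{\tau_0}u_0+\Big(1-\frac\tau{\tau_0}\Big)J_0Wu_0 .
\]
By Lemma~\ref{lem:matrices} and~\eqref{E1}, $\|q\|_W\le U_0$ and $\|q\|_\infty+\|Xz\|_\infty\lesssim\delta$.
Hence~\eqref{eq:pair} yields
\[
U_0^2\le U_0\sqrt{2L}+K\delta L+U_0\sqrt{\tau_0}\,\|\beta^*\|_2 .
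\]
If $\sqrt{2L}\ge U_0$, then~\eqref{eq:down} is trivial.
Otherwise, $L\le U_0\sqrt{2L}$, and dividing by $U_0$ proves~\eqref{eq:down}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bound}}

\begin{proof}
By Lemma~\ref{lem:scalar}(i) and~\eqref{eq:kkt}, for every $\tau\in(0,\infty)$,
\begin{equation}\label{eq:basic}
L\le m\tp h=(X\tp\eps-\tau\beta^*)\tp(\rid-\beta^*)-\tau\|\rid-\beta^*\|_2^2\le\frac{(\lambda^*+\tau\|\beta^*\|_2)^2}{4\tau}.
\end{equation}
For $\tau=\max\{\tau_0,\lambda^*/\|\beta^*\|_2\}$, the right-hand side is at most $\max\{\lambda^*,\tau_0\|\beta^*\|_2\}\|\beta^*\|_2$.
If $\beta^*=0$, we use $L(\widehat\beta_\infty)=0$ instead.
The first part of Theorem~\ref{thm:oracle} and the inequality $(z+z')^2\le(1+\delta)z^2+(1+1/\delta)z'^2$ now give~\eqref{eq:slow}.
The same part, \eqref{eq:up}, and the bound $U^2\lesssim d+t$ from~\eqref{eq:Ud} give~\eqref{eq:fast}.
\end{proof}

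\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use the standard device of a random signal that is indistinguishable from noise.
In each family, we draw $\beta^*$ from a prior under which $y$ has the same marginal law as under $\beta^*=0$ and $\phi=1$.
We then compute the limit in probability, as $n\to\infty$, of
\[
V_n:=\frac1n\big(L(\widetilde\beta),\ \lambda^*\|\beta^*\|_2,\ L(\rid)\big).
\]

\emph{Gaussian data.}
Fix $\phi\in(0,1)$ and draw $\beta^*\sim\mathcal N(0,(1-\phi)I_n)$.
The hypothesis says that $\|\widetilde\beta\|_2^2/n\to0$ in probability.
This statement involves only the law of $y$, so that it also holds under the prior.
Since $\rid=y/(1+\tau)$, the law of large numbers gives
\[
V_n\to\Big(\frac{1-\phi}2,\ \sqrt{\phi(1-\phi)},\ \frac{\tau^2(1-\phi)+\phi}{2(1+\tau)^2}\Big).
\]
As $\phi\to0$, this limit tends to $\big(1/2,\,0,\,\tau^2/\{2(1+\tau)^2\}\big)$.

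\emph{Bernoulli data.}
Fix $a>0$ and draw $\beta^*$ uniformly from $\{-a,a\}^n$.
At $\beta^*=0$, the loss is $\sum_i\log\cosh(\beta_i/2)$.
The hypothesis and Jensen's inequality thus give $\|\widetilde\beta\|_1/n\to0$ in probability, again also under the prior.
The loss is $1$-Lipschitz with respect to $\|\cdot\|_1$, so that $L(\widetilde\beta)/n\to b(0)-b(a)+ab'(a)$.
By the law of large numbers, $\lambda^*\|\beta^*\|_2/n\to a\sqrt{b''(a)}$.
The coordinates of $\rid$ are $(2y_i-1)r$, where $r>0$ solves $\tau r(1+e^r)=1$.
Each of them has the sign of $\beta_i^*$ with probability $b'(a)$, independently of the others, so that $L(\rid)/n$ converges as well.
As $a\to\infty$, the limit of $V_n$ tends to $\big(\log2,\,0,\,\log(1+e^{-r})\big)$.

In both families, we can therefore fix $\phi$ or $a$ such that the first coordinate of $\lim V_n$ strictly exceeds both the third coordinate and $Q$ times the second.
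Moreover, $\|\beta^*\|_2^2/n$ tends to a positive constant.
For small enough $\gamma>0$, the two claimed inequalities and $\gamma n\le\|\beta^*\|_2^2\le n/\gamma$ thus hold with probability tending to one under the prior.
For each $n$, some value of $\beta^*$ makes the conditional probability of this event at least as large, which completes the proof.
\end{proof}

\end{document}
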